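\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Wl}{W_1\mathrm{loc}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\na}{\mathrm{na}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\poly}{\operatorname{poly}}

\title{Adaptive measurements beat classical shadows\\ in the local quantum $W_1$ distance}
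\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The local quantum $W_1$ distance of [De Palma, Klein and Pastorello, arXiv:2309.08426] compares two states of $n$ qubits through their marginals, and discounts the marginals on $k$ qubits by a penalty that grows as $c^k$. We ask whether a learner with no quantum memory and no prior information can improve on classical shadows by adapting the measurements to the past outcomes. We determine the exact exponent $\alpha$ such that $w^{-\alpha}$ copies, up to a factor $\log n$ and to subpolynomial factors, are necessary and sufficient to reach distance $w$ per qubit. For $c\ge\sqrt{10}$ the exponent is $2$ with or without adaptivity. For $1<c<\sqrt{10}$ the nonadaptive exponent is $\log_c10$ and is attained by classical shadows, while the adaptive exponent is strictly smaller: it solves $2^{2/\alpha}+18^{2/\alpha}=2c^2$ if $c>8^{1/4}$, and equals $\log_c8$ otherwise.
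\end{abstract}

\section{Introduction}
A complete classical description of an unknown state of $n$ qubits costs exponentially many copies, but its few-body marginals are much cheaper. The classical shadows obtained by measuring each qubit in a random Pauli basis determine all of them from $O(\log n)$ copies \cite{HKP,CW,Yu}. De Palma, Klein and Pastorello \cite{DKP} turned this fact into a statement about a metric. Their local quantum $W_1$ distance is a variant of the quantum Wasserstein distance of \cite{DMTL}, and tests two states against extensive observables whose $k$-body terms are charged a penalty $c_k$. For $c_k=c^{k-1}/k$, they prove that $O(w^{-2}\log\frac1w\log n)$ classical shadows reach distance $wn$ from any state if $c>\sqrt{10}$, and that $O(w^{-4}\log\frac1w\log n)$ copies suffice if $c>2$ and several copies can be measured jointly. They leave open the optimality of these rates and of these conditions on $c$.

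In this paper, we ask whether the shadow protocol loses anything by choosing its bases blindly. We consider a learner who measures one copy at a time and knows nothing about the state, but who may look at the past outcomes before choosing the next measurement. There are good reasons to expect no gain. The local quantum $W_1$ distance is built from the trace distances between the marginals, and adaptivity does not improve the worst-case rate of tomography in trace distance. For $k$ qubits and error $\epsilon$, this rate is $8^k/\epsilon^2$ with general single-copy measurements \cite{CHLLS}, and $10^k/\epsilon^2$ up to a factor $\sqrt k$ with single-qubit measurements \cite{ADLY}.

We prove that adaptivity lowers the exponent of $1/w$ if and only if $c<\sqrt{10}$, and we compute the optimal exponents with and without adaptivity for every $c>1$ (Theorem~\ref{thm:main}). In particular, $\sqrt{10}$ is the exact threshold below which no single-copy protocol converges at the rate $w^{-2}$.

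The gain has the following origin. The rate $8^k/\epsilon^2$ requires a basis that is entangled across a block of $k$ qubits, and each copy can be measured in this way only on disjoint blocks. A nonadaptive learner does not know which of the $\binom nk$ blocks matter, and cannot do better than $10^k/\epsilon^2$. However, the state has at most one bit of entropy per qubit, so a typical qubit can take part in only about $1/\epsilon^2$ independent deviations of size $\epsilon$. An adaptive learner can concentrate on these and pay $8^k/\epsilon^4$. This argument controls an average over the qubits, which is precisely what the local quantum $W_1$ distance asks for. The optimal protocol chooses between the two strategies separately for each Pauli weight. The matching lower bound comes from Gibbs states in which each qubit does take part in almost $1/\epsilon^2$ random interactions of strength $\epsilon$. Monogamy of entanglement then prevents any measurement from being entangled across most of the interactions at once.

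Section~\ref{sec:setting} recalls the distance and states the main theorem. Section~\ref{sec:shadows} collects the estimates on classical shadows that we need. We construct the adaptive protocol in Section~\ref{sec:adaptive}, prove the lower bounds in Section~\ref{sec:lower}, and discuss consequences and open problems in Section~\ref{sec:concl}. Appendix~\ref{app:related} reviews the related work and the origin of the techniques, and Appendix~\ref{app:lem} proves the auxiliary lemmas.

\section{Single-copy tomography in the local quantum \texorpdfstring{$W_1$}{W1} distance}\label{sec:setting}

\subsection{Notation}
The qubits are indexed by $[n]=\{1,\ldots,n\}$, and $X_\Lambda=\Tr_{\Lambda^c}X$ is the marginal of $X$ on $\Lambda\subseteq[n]$. Once $k$ is fixed, a \emph{block} is a set of $k$ qubits. The weight $|P|$ of a Pauli operator is the size of its support, and a block supports
\begin{equation}
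m_l=\binom kl3^l
\end{equation}
Pauli operators of weight $l$. The entropy $S(\cdot)$ and the relative entropy $S(\cdot\|\cdot)$ use natural logarithms. We write $\poly(k)$ for a factor bounded by $Ck^C$ with $C$ universal.

\subsection{The local quantum \texorpdfstring{$W_1$}{W1} distance}
We fix penalties $1=c_1\le c_2\le\ldots$ such that
\begin{equation}
c=\lim_{k\to\infty}c_k^{1/k}\in(1,\infty)\,.
\end{equation}

\begin{defn}[\cite{DKP}]
The local quantum $W_1$ norm $\|X\|_{\Wl}$ of a traceless self-adjoint operator $X$ is the maximum of $\sum_\Lambda\Tr[XH^{(\Lambda)}]$ over the families of observables $H^{(\Lambda)}$ supported in $\Lambda\subseteq[n]$ such that $2\sum_{\Lambda\ni x}c_{|\Lambda|}\|H^{(\Lambda)}\|_\infty\le1$ for every qubit $x$.
\end{defn}

We will only use the following dual expression.
\begin{prop}[\cite{DKP}]
For every traceless self-adjoint $X$,
\begin{equation}\label{eq:LP}
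\|X\|_{\Wl}=\min\left\{\sum_{x\in[n]}a_x:\ \|X_\Lambda\|_1\le2\,c_{|\Lambda|}\sum_{x\in\Lambda}a_x\quad\forall\,\emptyset\ne\Lambda\subseteq[n]\right\}.
\end{equation}
\end{prop}
In particular, the distance between two states is at most $n$.

\subsection{The optimal exponents}
\begin{defn}
A \emph{single-copy protocol} draws a random seed and measures $N$ copies of $\rho$ one after the other, each with an arbitrary POVM on the $n$ qubits with finitely many outcomes. It outputs a state $\hat\rho$ computed from the \emph{record} $Y$, which consists of the seed and the outcomes. The protocol is \emph{nonadaptive} if the POVMs depend only on the seed, and \emph{adaptive} if they may also depend on the previous outcomes. We denote by $N_\na(n,w)$ and $N_\ad(n,w)$ the least $N$ for which a protocol of the respective kind achieves
\begin{equation}
\E\,\|\hat\rho-\rho\|_{\Wl}\le w\,n\qquad\text{for every $n$-qubit state $\rho$.}
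\end{equation}
\end{defn}
Allowing estimates that are not positive would change nothing below, since passing to the closest state at most doubles the error.

\begin{thm}\label{thm:main}
Let $\alpha_\na=\max\{2,\log_c10\}$ and
\begin{equation}
\alpha_\ad=\begin{cases}
2&\text{if }c\ge\sqrt{10}\,,\\
\text{the solution $\alpha\in(2,4)$ of }\ 2^{2/\alpha}+18^{2/\alpha}=2c^2&\text{if }8^{1/4}<c<\sqrt{10}\,,\\
\log_c8&\text{if }c\le8^{1/4}\,.
\end{cases}
\end{equation}
There is a constant $C$, depending only on $c$, such that for $\bullet\in\{\na,\ad\}$ and $w\to0$,
\begin{align}
N_\bullet(n,w)&\le w^{-\alpha_\bullet-o(1)}\ln(2n)&&\text{for all }n\,,\label{eq:upper}\\
N_\bullet(n,w)&\ge w^{-\alpha_\bullet+o(1)}&&\text{for all }n\ge\exp\left(C\ln^2\tfrac1w\right).\label{eq:lower}
\end{align}
The $o(1)$ terms do not depend on $n$.
\end{thm}

\begin{rem}
The power mean
\begin{equation}\label{eq:b}
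b(\alpha)=\left(\frac{2^{2/\alpha}+18^{2/\alpha}}2\right)^{\alpha/2}
\end{equation}
decreases strictly from $b(2)=10$ to $b(4)=8$, and the equation for $\alpha_\ad$ reads $c^\alpha=b(\alpha)$. Its solution is therefore unique, and $2<\alpha_\ad<\alpha_\na$ for every $c<\sqrt{10}$. For instance, $c=2$ gives $\alpha_\ad\approx3.10$ and $\alpha_\na\approx3.32$.
\end{rem}

\section{Marginals from classical shadows}\label{sec:shadows}
We use two Euclidean norms on the self-adjoint operators on a block. The first is the norm of the vector of the Pauli coordinates,
\begin{equation}
\|X\|_\rP^2=\sum_P\left(\Tr[PX]\right)^2=2^k\Tr X^2\ge\|X\|_1^2\,.
\end{equation}
The second, $\|\cdot\|_\omega$, is a regularized Bures metric at a state $\omega$ of the block. In an eigenbasis of $\omega+\bI/2^k$, with eigenvalues $\mu_i$, it is induced by
\begin{equation}
\langle X,X'\rangle_\omega=\sum_{i,j}\frac{2\,X_{ij}X'_{ji}}{\mu_i+\mu_j}\,.
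\end{equation}
Lemma~\ref{lem:metric} shows that
\begin{equation}\label{eq:norms}
\tfrac12\|X\|_1^2\le\|X\|_\omega^2\le\|X\|_\rP^2\,,
\end{equation}
and that for every state $\omega'$ and every $\lambda>0$ with $2^k\lambda^2\|X\|_\rP^2\le1$,
\begin{equation}\label{eq:transport}
\langle X,\omega'-\omega\rangle_\omega\le\frac{S(\omega'\|\omega)}\lambda+\lambda\|X\|_\rP^2\,.
\end{equation}

The classical shadow \cite{HKP} is the unbiased estimator of $\rho$ whose Pauli coordinates are $\hat s_P=\prod_x\hat s_{x,P_x}$. Here $\hat s_{x,\bI}=1$, while for a nontrivial Pauli matrix $\tau$ the factor $\hat s_{x,\tau}$ is three times the outcome if $x$ was measured in the basis of $\tau$, and zero otherwise. On a block, the numbers $\E|\hat s_P\hat s_Q|$ are the entries of
\begin{equation}
\begin{pmatrix}1&1&1&1\\1&3&0&0\\1&0&3&0\\1&0&0&3\end{pmatrix}^{\otimes k},
\end{equation}
whose rows sum to $4^k$. Hence, for any state, the covariance matrix $\Sigma$ of these coordinates satisfies
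\begin{equation}\label{eq:Sigma}
\Sigma_{PP}\le3^{|P|}\,,\qquad\Tr\Sigma\le10^k\,,\qquad\|\Sigma\|_\infty\le4^k\,.
\end{equation}
In this section and in the next one, $k\le n$, $0<\epsilon\le1$ and $0<\delta\le1/2$.

\begin{prop}\label{prop:shadow}
From $O\left(\left(10^k+4^kk\ln\frac n\delta\right)\epsilon^{-2}\right)$ classical shadows one can estimate all the $k$-qubit marginals with error at most $\epsilon$ in trace norm, with probability at least $1-\delta$.
\end{prop}
\begin{proof}
By \cite[Theorem 1]{LM}, the mean of a random vector with covariance $\Sigma$ can be estimated from $N$ samples with Euclidean error $O\big(\sqrt{(\Tr\Sigma+\|\Sigma\|_\infty\ln(2/\delta'))/N}\big)$ with probability at least $1-\delta'$. We apply this to each block with $\delta'=\delta/n^k$ and use \eqref{eq:Sigma}.
\end{proof}

Checking a proposed marginal is cheaper than learning it:
\begin{prop}\label{prop:check}
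Let a state $\omega_\Lambda$ be given for each block, and let $r_\Lambda=\|\rho_\Lambda-\omega_\Lambda\|_{\omega_\Lambda}^2$. From $O\left(6.4^k\,k\,\epsilon^{-2}\ln\frac n\delta\right)$ classical shadows one can compute numbers $e_\Lambda$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:check}
|e_\Lambda-r_\Lambda|\le\tfrac12\left(r_\Lambda+\epsilon^2\right)\qquad\text{for every block }\Lambda\,.
\end{equation}
\end{prop}
\begin{proof}
Let $X,X'$ be the marginals on $\Lambda$ of two independent averages of $M$ shadows. In Pauli coordinates, $\langle\cdot,\cdot\rangle_{\omega_\Lambda}$ is represented by a matrix $0\le J\le\bI$. The statistic $\langle X-\omega_\Lambda,X'-\omega_\Lambda\rangle_{\omega_\Lambda}$ has mean $r_\Lambda$ and variance at most
\begin{equation}
\frac{2\,\|\Sigma\|_\infty\,r_\Lambda}M+\frac{\Tr[J\Sigma J\Sigma]}{M^2}\le\frac{2\cdot4^k\,r_\Lambda}M+\frac{40^k}{M^2}\,.
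\end{equation}
For $M\ge100\cdot6.4^k/\epsilon^2$ this is at most $(r_\Lambda+\epsilon^2)^2/100$, so the statistic has the required accuracy with probability at least $24/25$. We let $e_\Lambda$ be the median of $O(\ln(n^k/\delta))$ independent repetitions.
\end{proof}

\section{Convergence of the adaptive protocol}\label{sec:adaptive}
By \eqref{eq:LP}, a few qubits are allowed to belong to badly estimated blocks. This motivates the following notion.
\begin{defn}
A family $(\hat\rho_\Lambda)$ of operators indexed by the blocks is a \emph{$(k,\epsilon)$-estimate} of $\rho$ if there are $u_x\ge0$ with $\sum_xu_x\le\epsilon n$ and $\|\hat\rho_\Lambda-\rho_\Lambda\|_1\le\sum_{x\in\Lambda}u_x$ for every block $\Lambda$.
\end{defn}
The goal of this section is the following result, where $b$ is as in \eqref{eq:b}.
\begin{thm}\label{thm:adaptive}
For any $\alpha\in[2,4]$, there is an adaptive protocol that measures
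\begin{equation}
\poly(k)\,\frac{b(\alpha)^k}{\epsilon^\alpha}\,\ln\frac n\delta
\end{equation}
copies of any $n$-qubit state and returns a $(k,\epsilon)$-estimate of it with probability at least $1-\delta$.
\end{thm}

\subsection{GHZ measurements}
We set
\begin{equation}
T=\left\lceil\frac{b(\alpha)^k}{\epsilon^\alpha}\right\rceil\ge\frac{8^k}{\epsilon^2}\,,\qquad\mathcal G=\left\{0\le l\le k:\frac{m_l\,3^l}{\epsilon^2}>T\right\},\qquad V=4k^3\epsilon^4\,T\,.
\end{equation}
The set $\mathcal G$ contains the weights for which $T$ shadows are not enough. Let $\Pi$ be the orthogonal projection onto the span of the Pauli operators of a block with weight in $\mathcal G$, and let $\Pi^\perp$ be its complement.

\begin{lem}\label{lem:GHZ}
There is a measurement of a block, with an operator-valued outcome $\hat X$, such that $\|\hat X\|_\rP^2\le V$ always and $\E\hat X=\Pi\phi$ on any input state $\phi$.
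\end{lem}
\begin{proof}
If $\mathcal G$ is empty we take $\hat X=0$. Otherwise, bounding a minimum by a weighted geometric mean and using the binomial theorem, we get for every $l$
\begin{equation}
\min\left\{\frac{m_l3^l}{\epsilon^2},\frac{m_l^2}{2^k\epsilon^4}\right\}\le\left(\frac{m_l3^l}{\epsilon^2}\right)^{2-\frac\alpha2}\left(\frac{m_l^2}{2^k\epsilon^4}\right)^{\frac\alpha2-1}=\frac1{\epsilon^\alpha}\left(\binom kl\frac{18^{\frac{2l}\alpha}\,2^{\frac{2(k-l)}\alpha}}{2^k}\right)^{\frac\alpha2}\le T\,.
\end{equation}
Thus each $l\in\mathcal G$ satisfies $m_l^2/2^k\le\epsilon^4T$. It also satisfies $l>k/2$, since otherwise $m_l3^l\le6^k$.

For $l\in\mathcal G$, consider the stabilizer group of the product of a GHZ state on $2l-k$ qubits with $|0\rangle^{\otimes2(k-l)}$. At least half of the stabilizers of the GHZ state have full weight. The number $\nu_l$ of the elements of weight $l$ in the group therefore satisfies
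\begin{equation}
\nu_l\ge2^{2l-k-1}\binom{2(k-l)}{k-l}\ge\frac{2^k}{2(k+1)}\,.
\end{equation}
We choose $l\in\mathcal G$ uniformly, conjugate the group by a random permutation of the block and by independent random single-qubit Clifford gates, and measure in its joint eigenbasis. By symmetry, a given Pauli operator of weight $l$ belongs to the conjugated group, up to a sign, with probability $\nu_l/m_l$. For each of the $\nu_l$ operators that do, we set the corresponding coordinate of $\hat X$ to $|\mathcal G|\,m_l/\nu_l$ times its measured value. All the other coordinates are zero. Then $\E\hat X=\Pi\phi$ and $\|\hat X\|_\rP^2=|\mathcal G|^2m_l^2/\nu_l\le2k^2(k+1)\,\epsilon^4T\le V$.
\end{proof}

\subsection{The greedy protocol}
Let us first assume that $\rho$ is drawn from a known prior with finite support. Given a partial record $h$, let $\bar\rho^{\,h}=\E[\rho\,|\,h]$ be the posterior mean, which is a state of all the $n$ qubits. The \emph{gain} of a block whose qubits in the current copy are still unmeasured is the expected decrease of $S(\bar\rho^{\,h})$, conditioned on $h$, if the measurement of Lemma~\ref{lem:GHZ} is performed on that block next. Gains are nonnegative by concavity of the entropy. The protocol uses $2T$ copies:
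\begin{enumerate}
\item Collect $T$ classical shadows.
\item For $t=1,\ldots,T$, take a new copy. As long as it has at least $k$ unmeasured qubits, perform the measurement of Lemma~\ref{lem:GHZ} on an unmeasured block of maximum gain, and update the record.
\item Choose $t\in[T]$ uniformly, and output the marginals $\omega_\Lambda$ of the posterior mean at the beginning of the $t$-th iteration of step 2.
\end{enumerate}

\begin{prop}\label{prop:greedy}
There are numbers $v_x\ge0$, depending on the prior, such that
\begin{equation}
\sum_{x\in[n]}v_x\le14\,k^{5/2}\epsilon^2n\,,\qquad\E\,\|\rho_\Lambda-\omega_\Lambda\|_{\omega_\Lambda}^2\le\sum_{x\in\Lambda}v_x\quad\text{for every block }\Lambda\,.
\end{equation}
\end{prop}
\begin{proof}
In iteration $t$, assign to each qubit the gain of the block with which it is measured, and zero if it is not measured. Let $g_{t,x}$ be the expectation of the value assigned to $x$, and let $g_x=\sum_tg_{t,x}$. The expected gains add up to the total expected decrease of the entropy, and each is assigned to $k$ qubits, so
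\begin{equation}\label{eq:budget}
\sum_xg_x\le kn\ln2\,.
\end{equation}

Fix a block $\Lambda$ and an iteration $t$. Let $h$ be the record at the beginning of the iteration, let $\omega=\omega_t=\bar\rho^{\,h}_\Lambda$, and let $\Delta=\rho_\Lambda-\omega$. By \eqref{eq:norms}, $\langle\Pi^\perp\Delta,\Delta\rangle_\omega\le\frac12\|\Pi^\perp\Delta\|_\rP^2+\frac12\|\Delta\|_\omega^2$, and hence
\begin{equation}\label{eq:split}
\|\Delta\|_\omega^2\le\|\Pi^\perp\Delta\|_\rP^2+2\,\langle\Pi\Delta,\Delta\rangle_\omega\,.
\end{equation}
The mean square error of the posterior mean is no larger than that of the average of the shadows of step 1. Therefore
\begin{equation}\label{eq:low}
\E\,\|\Pi^\perp\Delta\|_\rP^2\le\sum_{l\notin\mathcal G}\frac{m_l3^l}T\le(k+1)\,\epsilon^2\,.
\end{equation}

To bound the last term of \eqref{eq:split}, we consider a modified experiment. We run iteration $t$ until the protocol selects for the first time a block that intersects $\Lambda$, which must happen before the iteration ends. Let $h'$ be the record at that moment. We then measure $\Lambda$ in place of the selected block, obtaining an outcome $\hat X$ and a record $h''$. Let $\omega'$ and $\omega''$ be the posterior means of $\rho_\Lambda$ given $h'$ and $h''$.

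All the earlier measurements on this copy act outside $\Lambda$. Averaging over their outcomes leaves the marginal on $\Lambda$ unchanged, so $\E[\hat X\,|\,\rho,h]=\Pi\rho_\Lambda$. Since $\E[\Delta\,|\,h]=0$, conditioning first on $(\rho,h)$ and then on $h''$ gives
\begin{equation}
\E\,\langle\Pi\Delta,\Delta\rangle_\omega=\E\,\langle\Pi\rho_\Lambda,\Delta\rangle_\omega=\E\,\langle\hat X,\Delta\rangle_\omega=\E\,\langle\hat X,\omega''-\omega\rangle_\omega\,.
\end{equation}
We apply \eqref{eq:transport} with $\lambda=(TV)^{-1/2}$, which is admissible because $T\ge2^k$. As $\E[\omega''\,|\,h]=\omega$, we obtain
\begin{equation}\label{eq:high}
\E\,\langle\Pi\Delta,\Delta\rangle_\omega\le\lambda V+\frac{\E\,S(\omega''\|\omega)}\lambda=2k^{3/2}\epsilon^2\Big(1+T\,\E\big[S(\omega)-S(\omega'')\big]\Big).
\end{equation}

We split the decrease of the entropy at $\omega'$. In the original experiment $\omega'=\E[\omega_{t+1}\,|\,h']$, so by concavity $\E[S(\omega)-S(\omega')]\le\E[S(\omega_t)-S(\omega_{t+1})]$. The sum over $t$ of these terms is at most $k\ln2$. Next, $\E[S(\omega')-S(\omega'')\,|\,h']$ is a Holevo quantity, and by monotonicity under the partial trace it is at most the gain of $\Lambda$ at $h'$. By the greedy rule, this is at most the gain of the selected block, which contains a qubit of $\Lambda$. Hence $\E[S(\omega')-S(\omega'')]\le\sum_{x\in\Lambda}g_{t,x}$.

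Averaging \eqref{eq:split}, \eqref{eq:low} and \eqref{eq:high} over $t$, we get
\begin{equation}
\E\,\|\rho_\Lambda-\omega_\Lambda\|_{\omega_\Lambda}^2\le(k+1)\,\epsilon^2+4k^{3/2}\epsilon^2\Big(1+k+\sum_{x\in\Lambda}g_x\Big).
\end{equation}
In view of \eqref{eq:budget}, we can take $v_x=k^{3/2}\epsilon^2(10+4g_x)$.
\end{proof}

\subsection{Removing the prior}
\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
If $\ln(n/\delta)\ge(5/4)^k$, then $10^k\le8^k\ln(n/\delta)$ and Proposition~\ref{prop:shadow} is enough. We assume the opposite inequality. After rescaling the parameters, it suffices to produce a $(k,\poly(k)\,\epsilon)$-estimate with probability $1-3\delta$.

We start with a prior with finite support and perform $R=\lceil6\ln(2n^k/\delta)\rceil$ rounds. In round $j$ we run the greedy protocol with the current posterior as prior. Let $\omega^{(j)}_\Lambda$ be its output and $v_x^{(j)}$ the numbers of Proposition~\ref{prop:greedy}. We then apply Proposition~\ref{prop:check} to these states, with new copies and failure probability $\delta/(10R)$, and obtain estimates $e^{(j)}_\Lambda$ of the errors $r^{(j)}_\Lambda$. Since $6.4\cdot\frac54=8$, a round costs $\poly(k)\,T$ copies. For each $\Lambda$, we finally output the state $\omega^{(j)}_\Lambda$ with the smallest $e^{(j)}_\Lambda$.

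By Markov's inequality and \eqref{eq:check}, conditioned on the previous rounds the event
\begin{equation}
e^{(j)}_\Lambda\le15\sum_{x\in\Lambda}v_x^{(j)}+\epsilon^2
\end{equation}
has probability at least $4/5$. This event is determined by the record. By the Azuma--Hoeffding inequality, it occurs in at least half of the rounds except with probability $e^{-R/6}$. With probability at least $1-\delta$, this holds for every block and \eqref{eq:check} holds in every round. In that case, with $\bar v_x=\frac1R\sum_jv^{(j)}_x$, the selected state satisfies
\begin{equation}
r^{(j)}_\Lambda\le2e^{(j)}_\Lambda+\epsilon^2\le60\sum_{x\in\Lambda}\bar v_x+3\epsilon^2\,.
\end{equation}
By \eqref{eq:norms}, its error in trace norm is at most $\sum_{x\in\Lambda}u_x$ with $u_x=\sqrt{120\,\bar v_x+6\epsilon^2}$, and the Cauchy--Schwarz inequality gives $\sum_xu_x\le\poly(k)\,\epsilon n$.

The total number $N$ of copies does not depend on the prior. Let $\mathcal F$ be a finite net of the states with radius $\min\{\epsilon,\delta/N\}$ in trace norm. The vectors of the failure probabilities on $\mathcal F$ of the adaptive protocols with $N$ copies form a convex set, since the seed can select a protocol. If none of these vectors had all its entries at most $2\delta$, a separating hyperplane would give a prior on $\mathcal F$ for which every protocol fails with probability at least $2\delta$, contrary to what we have just proved. So one protocol fails with probability at most $2\delta$ on each state of $\mathcal F$. Passing from a point of the net to a nearby state adds at most $\delta$ to the failure probability and $\epsilon$ to each $u_x$.
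\end{proof}

\subsection{From the marginals to the state}
\begin{proof}[Proof of \eqref{eq:upper}]
Let $K$ be the largest integer with $wc_K\le1$, so that $K=(1+o(1))\log_c(1/w)$. For each $k\le\min\{K,n\}$, we compute on separate copies a $(k,\epsilon_k)$-estimate with $\epsilon_k=wc_k/K$ and failure probability $w/K$. We output a state $\hat\rho$ of which all these families are $(k,\epsilon_k)$-estimates, or the maximally mixed state if there is none.

With probability at least $1-w$, the state $\rho$ itself qualifies. Then there are $u^{(k)}_x\ge0$ with $\sum_xu^{(k)}_x\le2\epsilon_kn$ and $\|\hat\rho_\Lambda-\rho_\Lambda\|_1\le\sum_{x\in\Lambda}u^{(k)}_x$ whenever $|\Lambda|=k\le K$. The choice
\begin{equation}
a_x=w+\sum_k\frac{u_x^{(k)}}{2c_k}
\end{equation}
is feasible in \eqref{eq:LP}, because $wc_{|\Lambda|}>1$ for $|\Lambda|>K$. The error is thus at most $2wn$ on this event, and at most $3wn$ in expectation.

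Suppose that a $(k,\epsilon)$-estimate costs $\poly(k)\,B^k\epsilon^{-\alpha}\ln(n/\delta)$ copies. Since $c_k\ge c^ke^{-o(K)}$ uniformly in $k\le K$, the total cost is at most
\begin{equation}\label{eq:total}
w^{-o(1)}\ln(2n)\max_{0\le k\le K}\frac{B^k}{(wc^k)^\alpha}=w^{-\max\{\alpha,\,\log_cB\}-o(1)}\ln(2n)\,.
\end{equation}
Proposition~\ref{prop:shadow} gives the nonadaptive bound with $\alpha=2$ and $B=10$. Theorem~\ref{thm:adaptive} gives the adaptive bound with $\alpha=\min\{\alpha_\ad,4\}$ and $B=b(\alpha)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Random local Hamiltonians}
Both lower bounds use the following setting. Let $k$ be large, $k/2\le l\le k$ and $2^{-k}\le\epsilon\le1$. Let $\cE$ be a family of at least $nD/(4k)$ blocks, called \emph{edges}, such that each qubit lies in at most $D$ edges and two edges share at most one qubit. Let $\cP_\Lambda$ be the set of the $m=m_l$ Pauli operators of weight $l$ supported in the edge $\Lambda$. These sets are disjoint. We define
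\begin{equation}
H_\Lambda=\sum_{P\in\cP_\Lambda}\theta_P\,P\,,\qquad H=\sum_{\Lambda\in\cE}H_\Lambda\,,
\end{equation}
where the $\theta_P$ are independent centered Gaussian variables with variance $\sigma^2=\epsilon^2/m$. (On Hamiltonians, the subscript $\Lambda$ labels a term and not a marginal.) The tail bound for matrix Gaussian series \cite{Tropp} reads in this case
\begin{equation}\label{eq:tail}
\Pr\left[\|H_\Lambda\|_\infty\ge t\epsilon\right]\le2^{k+1}e^{-t^2/2}\,.
\end{equation}
The unknown state $\rho_\theta$ will be a function of $\theta$. We write $\langle P\rangle=\Tr[\rho_\theta P]$ and $\bar\theta=\E[\theta\,|\,Y]$, where $Y$ is the record of the protocol.

\begin{lem}\label{lem:reduction}
Let $k$ be larger than a universal constant. Suppose that, for some $\Gamma>0$,
\begin{equation}\label{eq:hyp}
\E\left[\theta_P\langle P\rangle\right]\ge\frac{\sigma^2}2\quad\text{and}\quad\E\,\langle P\rangle^2\le\Gamma\sigma^2\quad\text{for all }P\in\bigcup_{\Lambda\in\cE}\cP_\Lambda\,,\qquad\E\,\|\bar\theta\|^2\le\frac{|\cE|\,\epsilon^2}{16\,\Gamma}\,.
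\end{equation}
Then $\E\,\|\hat\rho-\rho_\theta\|_{\Wl}\ge\epsilon n/(128\,k^2c_k)$.
\end{lem}
\begin{proof}
Let $X=\rho_\theta-\hat\rho$ and $G_\Lambda=H_\Lambda-\E[H_\Lambda\,|\,Y]$. Since $\hat\rho$ is a function of $Y$, \eqref{eq:hyp} and the Cauchy--Schwarz inequality give
\begin{equation}
\sum_{\Lambda\in\cE}\E\Tr[G_\Lambda X]=\sum_P\E\left[(\theta_P-\bar\theta_P)\langle P\rangle\right]\ge\frac{|\cE|\,\epsilon^2}4\,.
\end{equation}
On the other hand, $\Tr[G_\Lambda X]\le2k\epsilon\,\|X_\Lambda\|_1+2\,(\|G_\Lambda\|_\infty-2k\epsilon)_+$. By Jensen's inequality and \eqref{eq:tail},
\begin{equation}
\E\,(\|G_\Lambda\|_\infty-2k\epsilon)_+\le2\,\E\,(\|H_\Lambda\|_\infty-k\epsilon)_+\le2^{k+2}e^{-k^2/2}\,\epsilon\le\frac{\epsilon^2}{16}\,.
\end{equation}
Finally, \eqref{eq:LP} implies $\sum_{\Lambda\in\cE}\|X_\Lambda\|_1\le2c_kD\,\|X\|_{\Wl}$. Altogether, $|\cE|\,\epsilon^2/8\le4k\epsilon\,c_kD\,\E\|X\|_{\Wl}$, and we conclude with $|\cE|\ge nD/(4k)$.
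\end{proof}

\subsection{Nonadaptive protocols}
Against a nonadaptive protocol it is enough to hide the position of the edges.
\begin{prop}\label{prop:na}
For $k$ large and $n\ge2k$, any nonadaptive protocol with $N\le10^k/200$ copies has expected error at least $n/(128\,k^3c_k)$ on some state.
\end{prop}
\begin{proof}
Let $D=1$ and $\epsilon=1/k$, and let $l$ maximize $\binom kl9^l$, so that $l\ge k/2$ and $\binom kl9^l\ge10^k/(k+1)$. We fix $\lfloor n/(2k)\rfloor$ disjoint groups of $2k$ qubits and choose independently a uniformly random edge inside each group. We set
\begin{equation}
\rho_\theta=2^{-n}\prod_{\Lambda\in\cE}\left(\bI+\chi_\Lambda H_\Lambda\right),
\end{equation}
where $\chi_\Lambda$ is the indicator of $\|H_\Lambda\|_\infty\le1$. Then $\langle P\rangle=\chi_\Lambda\theta_P$ for $P\in\cP_\Lambda$, and by \eqref{eq:tail} the first two conditions in \eqref{eq:hyp} hold with $\Gamma=1$.

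Fix a group, with edge $\Lambda$ and coefficients $\theta_\Lambda$. A distribution with mean $\mu$ has relative entropy at least $\|\mu\|^2/(2\sigma^2)$ with respect to the Gaussian prior, so $\E\|\bar\theta_\Lambda\|^2\le2\sigma^2I(\theta_\Lambda;Y)$ for each fixed $\cE$. By independence, the mutual information can only increase if we condition on the seed and on the coefficients of the other groups. Each copy is then measured with a POVM $\{M_y\}$ on the group that depends neither on $\Lambda$ nor on $\theta_\Lambda$. Let $q(y)=\Tr M_y/4^k$ and $\psi_y=M_y/\Tr M_y$. Bounding the relative entropy with respect to $q$ by the $\chi^2$-divergence, we see that the copy contributes to the mutual information at most
\begin{equation}\label{eq:chi}
\E\sum_yq(y)\left(\Tr[\psi_yH_\Lambda]\right)^2=\sigma^2\sum_yq(y)\sum_{P\in\cP_\Lambda}\left(\Tr[\psi_yP]\right)^2.
\end{equation}
Let $U$ contain each qubit of the group independently with probability $z=l/(2k-l)$. For any state $\psi$ of the group,
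\begin{equation}
z^l\sum_{|P|=l}\left(\Tr[\psi P]\right)^2\le\E\left[2^{|U|}\Tr\psi_U^2\right]\le(1+z)^{2k}\le(2k+1)\binom{2k}lz^l\,,
\end{equation}
since the largest term in the expansion of $(1+z)^{2k}$ has degree $l$. A given $P$ of weight $l$ belongs to $\cP_\Lambda$ with probability $\binom kl/\binom{2k}l$, so the average of \eqref{eq:chi} over $\Lambda$ is at most $(2k+1)\binom kl\sigma^2$. Therefore, on average over $\cE$,
\begin{equation}
\E\,\|\bar\theta\|^2\le|\cE|\,\frac{2(2k+1)\,N\epsilon^4}{\binom kl9^l}\le\frac{|\cE|\,\epsilon^2}{16}\,.
\end{equation}
We fix a family $\cE$ for which this holds and apply Lemma~\ref{lem:reduction}.
\end{proof}

\subsection{Adaptive protocols and Gibbs states}\label{sec:Gibbs}
An adaptive protocol can locate the edges, so we now let them overlap.
\begin{thm}\label{thm:adlower}
For any $\gamma\in(0,1]$ there is $k_0$ such that the following holds. Let $k\ge k_0$, $k/2\le l\le k$, $1\le D\le2^k$ and $n\ge2^{7k^2}$ be integers. Any adaptive protocol with
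\begin{equation}\label{eq:Nlower}
N\le\min\left\{D\binom kl9^l,\ \frac{D^2}{2^k}\binom kl^29^l\right\}
\end{equation}
copies has expected error at least $2^{-\gamma k}\,n/(c_k\sqrt D)$ on some state.
\end{thm}

We take the family $\cE$ of Lemma~\ref{lem:girth}, which has no cycles of length at most $6k$, and we set
\begin{equation}
\rho_\theta=\frac{e^H}{\Tr e^H}\,,\qquad\beta=2^{-\gamma k/2}\,,\qquad\epsilon=\frac\beta{\sqrt D}\,,\qquad L=\left\lceil\frac4\gamma\right\rceil.
\end{equation}
With these choices,
\begin{equation}\label{eq:params}
Dm\sigma^2=\beta^2\,,\qquad\beta^{2L}\le16^{-k}\le\min\{\sigma^2,\epsilon^4\}\,.
\end{equation}
We assume $k\ge2L$, and we write $A\lesssim B$ if $A\le Ck^CB$ with $C$ depending only on $\gamma$.

For $x\in\Lambda\in\cE$, let $\cT_r(x,\Lambda)$ be the set of the qubits that can be reached from $x$ by a chain of at most $r$ edges different from $\Lambda$, including $x$ itself. For $r\le2k$, the sets $\cT_r(x,\Lambda)$ with $x\in\Lambda$ are disjoint trees hanging from $\Lambda$. For $I\subseteq\Lambda$ we put $\cT(I)=\bigcup_{x\in I}\cT_k(x,\Lambda)$.

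The first step shows that any state is almost separable on a typical edge.
\begin{lem}[Monogamy]\label{lem:monogamy}
For any $n$-qubit state $\psi$ there are numbers $\delta_\Lambda$ with $\sum_{\Lambda\in\cE}\delta_\Lambda^2\le18k^2n$ such that, for any $I\subseteq\Lambda\in\cE$, any $j$ and any operator $O$ on $\cT(I)$ with $\|O\|_\infty\le1$,
\begin{equation}\label{eq:monogamy}
\sum_Q\big|\Tr[\psi\,(Q\otimes O)]\big|^2\le2\binom{k-|I|}j+2^{k+1}\delta_\Lambda^2\,,
\end{equation}
where $Q$ runs over the Pauli operators of weight $j$ on $\Lambda\setminus I$.
\end{lem}
\begin{proof}
Let $k\le r<2k$ and $B_r(x,\Lambda)=\bigcup_{y\in\Lambda\setminus\{x\}}\cT_r(y,\Lambda)$. Since there are no short cycles, for fixed $x$ these sets are disjoint, and $B_r(x,\Lambda')\subseteq\cT_{r+1}(x,\Lambda)\setminus\{x\}$ for $\Lambda'\ne\Lambda$. We apply Lemma~\ref{lem:onequbit} to the qubit $x$ and to these sets. For each $\Lambda\ni x$ we obtain a measure-and-prepare channel from $\cT_{r+1}(x,\Lambda)\setminus\{x\}$ to $x$ that reproduces the marginal of $\psi$ on $\{x\}\cup B_r(x,\Lambda)$ with an error $\delta(x,\Lambda,r)$ in trace norm, and $\sum_{\Lambda\ni x}\delta(x,\Lambda,r)^2\le18$. We define
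\begin{equation}
\delta_\Lambda=\sum_{x\in\Lambda}\ \max_{k\le r<2k}\delta(x,\Lambda,r)\,.
\end{equation}
The Cauchy--Schwarz inequality gives $\sum_\Lambda\delta_\Lambda^2\le18k^2n$.

Let $\Lambda\setminus I=\{x_1,\ldots,x_s\}$. Let $\cM_i$ be the channel associated with $(x_i,\Lambda,k+i-1)$, and let $C_i=\cT_{k+i}(x_i,\Lambda)\setminus\{x_i\}$ be its input. Consider the states
\begin{equation}
\psi^{(i)}=(\cM_1\otimes\cdots\otimes\cM_i)\left(\psi_{C_1\ldots C_i\,x_{i+1}\ldots x_s\,\cT(I)}\right),\qquad i=0,\ldots,s\,.
\end{equation}
The systems $C_1,\ldots,C_{i-1},x_{i+1},\ldots,x_s$ and $\cT(I)$ all lie in $B_{k+i-1}(x_i,\Lambda)$. By contractivity of the trace norm, $\|\psi^{(i)}-\psi^{(i-1)}\|_1\le\delta(x_i,\Lambda,k+i-1)$. Hence the marginal $\psi^{(0)}$ of $\psi$ is within $\delta_\Lambda$ of $\psi^{(s)}$, which is a mixture of product states of $x_1,\ldots,x_s$ and $\cT(I)$.

On such a product state the left-hand side of \eqref{eq:monogamy} is at most $\binom sj$, because Bloch vectors have length at most one. By convexity the same holds on $\psi^{(s)}$. The operator $X=\Tr_{\cT(I)}[(\psi^{(0)}-\psi^{(s)})\,O]$ satisfies $\sum_Q|\Tr[XQ]|^2\le2^k\|X\|_2^2\le2^k\delta_\Lambda^2$, and \eqref{eq:monogamy} follows from the triangle inequality.
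\end{proof}

The second step bounds the Fisher information of a single copy. Let $\partial_P=\partial/\partial\theta_P$. We may assume that all the POVM elements have rank one, since refining them only enlarges the record.
\begin{lem}\label{lem:Fisher}
Consider any one copy in an adaptive protocol, and let $p_\theta(y)$ be the probability of its outcome $y$ given the previous record. Then
\begin{equation}
\sum_P\E\left(\partial_P\ln p_\theta(y)\right)^2\lesssim|\cE|\left(\binom kl+\frac{2^k}D\right).
\end{equation}
\end{lem}
\begin{proof}
Let $|v_y\rangle\langle v_y|$ be the POVM elements, and let $|\psi\rangle=\rho_\theta^{1/2}|v_y\rangle/\sqrt{p_\theta(y)}$. This is a random unit vector, and the mean of $|\psi\rangle\langle\psi|$ given $\theta$ and the previous record is $\rho_\theta$. Let $\mathcal D=[H,\cdot\,]$ and $f(z)=\int_{-1/2}^{1/2}e^{uz}\,du$. Duhamel's formula gives
\begin{equation}
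\partial_P\ln p_\theta(y)=\langle\psi|f(\mathcal D)(P)|\psi\rangle-\langle P\rangle\,.
\end{equation}
The last term is the conditional mean of the first, so dropping it can only increase the second moment. We fix an edge $\Lambda$ and let $P\in\cP_\Lambda$.

\emph{Expansion around $\Lambda$.} We call \emph{local polynomial} of degree $a$ an operator
\begin{equation}\label{eq:locpoly}
R=\sum r_{P_1\ldots P_a}\,\theta_{P_1}\cdots\theta_{P_a}\,P_1\cdots P_a\,,
\end{equation}
where the sum runs over the sequences whose edges, together with $\Lambda$, form a connected hypergraph. The degree and the deterministic coefficients are required to be bounded in terms of $\gamma$. Products and adjoints of local polynomials are local polynomials. By Lemma~\ref{lem:moments}, if every term of $R$ has at least $q$ factors from $\cP_\Lambda$, then
\begin{equation}\label{eq:moments}
\big|\E\Tr[\rho_\theta R]\big|\lesssim\epsilon^q\beta^{a-q}\,.
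\end{equation}
Let $H'$ be the sum of the terms of $H$ whose edges are disjoint from $\Lambda$, and let $R_a$ be the $a$-th derivative of $e^{uH}e^{-uH'}$ at $u=0$. We have $R_0=\bI$ and $R_{a+1}=(H-H')R_a+[H',R_a]$, so $R_a$ is a local polynomial of degree $a$ for $a\le L$. Since $H'$ commutes with $P$, differentiating $e^{uH}Pe^{-uH}$ gives
\begin{equation}\label{eq:nested}
\mathcal D^j(P)=\sum_{a+a'=j}(-1)^{a'}\binom ja\,R_a\,P\,R_{a'}^\dagger\,.
\end{equation}

\emph{The remainder.} Let $f_L$ be the Taylor polynomial of $f$ of degree $L-1$. By Taylor's theorem, the even function $\varphi(z)=(f(z)-f_L(z))/\cosh(z/2)$ satisfies $|\varphi(z)|\le|z|^L$ on the real line. Let $Z=\varphi(\mathcal D)(P)$, which is self-adjoint. In an eigenbasis of $H$ one checks that
\begin{equation}
\rho_\theta^{1/2}\,(f-f_L)(\mathcal D)(P)\,\rho_\theta^{1/2}=\tfrac12\left(\rho_\theta Z+Z\rho_\theta\right),
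\end{equation}
and that the entries of $Z$ are dominated in absolute value by those of $\mathcal D^L(P)$. By \eqref{eq:nested}, $\mathcal D^L(P)=RP$ for a local polynomial $R$ of degree $L$. The conditional second moment of $\langle\psi|(f-f_L)(\mathcal D)(P)|\psi\rangle$ is therefore at most
\begin{equation}
\sum_y\frac{|\langle v_y|\rho_\theta Z|v_y\rangle|^2}{\langle v_y|\rho_\theta|v_y\rangle}\le\sum_y\langle v_y|Z\rho_\theta Z|v_y\rangle=\Tr[\rho_\theta Z^2]\le\Tr[\rho_\theta RR^\dagger]\,.
\end{equation}
By \eqref{eq:moments} and \eqref{eq:params}, its expectation is $\lesssim\beta^{2L}\le\sigma^2$. The remainder thus contributes $\lesssim\epsilon^2$ to the sum over $\cP_\Lambda$.

\emph{The main terms.} It remains to bound $\sum_{P\in\cP_\Lambda}\E\,|\langle\psi|R_aPR_{a'}^\dagger|\psi\rangle|^2$ for $a,a'<L$. We write $R_a=R_a^*+\sum_JR_{a,J}$. Here $R_a^*$ collects the terms with a factor from $\cP_\Lambda$, and $R_{a,J}$ collects the other terms whose edges meet $\Lambda$ exactly in the set $J$. Only the sets with $|J|\le a$ occur, and $R_{a,J}$ acts on $\cT(J)$. We truncate with a spectral projection:
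\begin{equation}
\bar R_{a,J}=\mathbf 1\big[R_{a,J}R_{a,J}^\dagger\le1\big]\,R_{a,J}\,,\qquad E_a=R_a-\sum_J\bar R_{a,J}\,.
\end{equation}
The operator $\bar R_{a,J}$ acts on $\cT(J)$ and has norm at most one, and $E_0=0$. For $a\ge1$, \eqref{eq:moments} gives
\begin{align}
\E\,\big\|R_a^{*\dagger}\psi\big\|^4&\le\E\Tr\big[\rho_\theta\,(R_a^*R_a^{*\dagger})^2\big]\lesssim\epsilon^4\,,\nonumber\\
\E\,\big\|(R_{a,J}-\bar R_{a,J})^\dagger\psi\big\|^4&\le\E\Tr\big[\rho_\theta\,(R_{a,J}R_{a,J}^\dagger)^L\big]\lesssim\beta^{2L}\le\epsilon^4\,.
\end{align}
There are at most $(k+1)^L$ sets $J$, so $\E\|E_a^\dagger\psi\|^4\lesssim\epsilon^4$. For any two vectors we have $\sum_{P\in\cP_\Lambda}|\langle u|P|u'\rangle|^2\le2^k\|u\|^2\|u'\|^2$. The terms that contain $E_a$ or $E_{a'}$ therefore contribute $\lesssim2^k\epsilon^2\le2^k/D$.

In each of the other terms, we set $I=J\cup J'$ and factor $P=Q\otimes P'$ with $P'$ acting on $I$. Then
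\begin{equation}
\bar R_{a,J}\,P\,\bar R_{a',J'}^\dagger=Q\otimes O\,,\qquad O=\bar R_{a,J}\,P'\,\bar R_{a',J'}^\dagger\,,
\end{equation}
where $O$ acts on $\cT(I)$ and has norm at most one. There are at most $4^{2L}$ choices of $P'$. For each of them we apply Lemma~\ref{lem:monogamy} to $|\psi\rangle\langle\psi|$ with $j=l-|P'|$, noting that $\binom{k-|I|}{l-|P'|}\le\binom kl$. The total contribution of $\Lambda$ is then
\begin{equation}
\lesssim\binom kl+\frac{2^k}D+2^k\,\E\,\delta_\Lambda^2\,.
\end{equation}
We sum over the edges and use $\sum_\Lambda\delta_\Lambda^2\le18k^2n\lesssim|\cE|/D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adlower}]
By Lemma~\ref{lem:response}, the first two conditions in \eqref{eq:hyp} hold with $\Gamma\lesssim1$. Gaussian integration by parts gives $\bar\theta_P=\sigma^2\,\E[\partial_P\ln p_\theta(Y)\,|\,Y]$, where $p_\theta(Y)$ is the likelihood of the whole record. Its logarithmic derivative is a sum of $N$ martingale differences, one for each copy. By Jensen's inequality, Lemma~\ref{lem:Fisher} and \eqref{eq:Nlower},
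\begin{equation}
\E\,\|\bar\theta\|^2\lesssim\sigma^4N\,|\cE|\left(\binom kl+\frac{2^k}D\right)\le2\,\sigma^4Dm^2\,|\cE|=2\,\beta^2\,|\cE|\,\epsilon^2\,.
\end{equation}
Since $\beta$ decays exponentially in $k$, the third condition in \eqref{eq:hyp} holds for large $k$. Lemma~\ref{lem:reduction} then gives an expected error of at least $\beta n/(128\,k^2c_k\sqrt D)$, which exceeds $2^{-\gamma k}n/(c_k\sqrt D)$ for large $k$.
\end{proof}

\subsection{Optimality of the exponents}
\begin{proof}[Proof of \eqref{eq:lower}]
By \eqref{eq:LP}, the two states $(\frac12\pm4w)|0\rangle\langle0|^{\otimes n}+(\frac12\mp4w)|1\rangle\langle1|^{\otimes n}$ have distance at least $8wn$. A protocol with expected error $wn$ tells them apart with probability at least $3/4$. As for a classical coin, this requires $\Omega(w^{-2})$ copies, which settles the case $c\ge\sqrt{10}$.

Let $c<\sqrt{10}$. Proposition~\ref{prop:na}, with the largest $k$ such that $128\,k^3c_kw<1$, gives $N_\na\ge w^{-\log_c10+o(1)}$. For the adaptive bound, let $\alpha=\alpha_\ad$. We claim that there is $\kappa>0$ such that, for each $k$, we can choose $l$, $D$ and a number $N_k$ satisfying \eqref{eq:Nlower} with
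\begin{equation}\label{eq:choice}
N_k=e^{\kappa k+o(k)}\,,\qquad c_k\sqrt D\le e^{\kappa k/\alpha+o(k)}\,.
\end{equation}
If $c\le8^{1/4}$, we take $D=1$, the weight $l$ that maximizes $m_l$, and $N_k=m_l^2/2^k$. Since $4^k/(k+1)\le m_l\le4^k$, \eqref{eq:choice} holds with $\kappa=\ln8$.

If $c>8^{1/4}$, we take the index $l$ of the largest term in
\begin{equation}
\sum_{l=0}^k\binom kl\left(2^k9^l\right)^{2/\alpha}=\left(2^{2/\alpha}+18^{2/\alpha}\right)^k=(2c^2)^k\,,
\end{equation}
and we set $D=\lceil2^k/\binom kl\rceil$ and $N_k=2^k9^l$. Then \eqref{eq:Nlower} holds, and $c^{2k}D\le2(k+1)N_k^{2/\alpha}$. The index $l$ is the mode of a binomial distribution, so $l/k$ converges to a limit larger than $1/2$. This proves \eqref{eq:choice}.

Given $\gamma\in(0,1]$, let $k=\lfloor\ln(1/w)/(\kappa/\alpha+\gamma)\rfloor$. For small $w$, the error in Theorem~\ref{thm:adlower} is larger than $wn$, and hence $N_\ad>N_k=w^{-\kappa/(\kappa/\alpha+\gamma)+o(1)}$. The condition $n\ge2^{7k^2}$ follows from the one in \eqref{eq:lower} with $C=7\alpha^2/\kappa^2$. Since $\gamma$ is arbitrary, the proof is complete.
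\end{proof}

\section{Conclusions}\label{sec:concl}
We have determined the optimal exponents of single-copy tomography in the local quantum $W_1$ distance for all exponentially growing penalties (Theorem~\ref{thm:main}). Random Pauli measurements attain the best exponent among all the nonadaptive protocols, including those that entangle all the qubits of a copy. They remain optimal among the adaptive protocols exactly when $c\ge\sqrt{10}$. Below this value, a greedy choice of GHZ measurements on $O(\log\frac1w)$ qubits at a time does polynomially better, and no single-copy protocol has a smaller exponent.

The same threshold governs the usefulness of a quantum memory. With joint measurements, $M$ observables of norm at most one can be estimated to accuracy $\eta$ from $O(\eta^{-2}\log M\log(M/\delta))$ copies \cite[Theorem 1.2]{JHL}. Applying this to the Pauli operators of weight at most $k$ with $\eta=2^{-k}\epsilon$, and arguing as in \eqref{eq:total}, one reaches distance $wn$ with $w^{-\max\{2,\log_c4\}-o(1)}\ln^2(2n)$ copies. By \eqref{eq:lower}, no single-copy protocol matches this exponent when $c<\sqrt{10}$. Ref.~\cite{DKP} argues that, in the absence of prior information, a quantum Wasserstein generative adversarial network can be trained on classical shadows in place of the quantum state. In terms of the exponent of the number of copies, this replacement is free if and only if $c\ge\sqrt{10}$.

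Our results have three limitations. The upper and lower bounds differ by a factor $\ln n$, so they match when $\ln n=w^{-o(1)}$ but do not fix the joint dependence on $n$ and $w$ for larger systems. The adaptive protocol relies on $n$-qubit posterior means and on a minimax argument, and we do not know a computationally efficient version of it. Finally, the entropy budget \eqref{eq:budget} controls only an average over the qubits, and we do not know whether the gain survives if every marginal has to be accurate.

\appendix

\section{Related works on adaptive tomography}\label{app:related}
The simultaneous estimation of all the $k$-qubit marginals is known as overlapping tomography \cite{CW}. The rate $10^k/\epsilon^2$ of Pauli measurements goes back to \cite{Yu}, and Proposition~\ref{prop:shadow} only combines such variance estimates with \cite{LM}. Ref.~\cite{ADLY} proves the lower bound $\Omega(10^k/(\sqrt k\,\epsilon^2))$ for adaptively chosen single-qubit measurements on $k$ qubits. From it we take the idea of perturbing the state only along Pauli operators of suitable weight. In our lower bounds the measurements are arbitrary POVMs on a copy, and it is the geometry of the edges that makes them behave like product measurements.

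Adaptivity is known to help in tomography with respect to the infidelity \cite{CHLLS}, in shadow tomography with two-copy measurements \cite{CGZ}, in the estimation of the moments of a state \cite{Liu}, and for structured families of states in which a hidden label points to the informative observable \cite{GQZGW}. The separation in Theorem~\ref{thm:main} concerns the reconstruction of an arbitrary state with respect to a norm.

Several of our tools come from earlier work. Shadows based on GHZ bases were studied in \cite{Ippoliti}. Choosing measurements by their expected information gain was proposed in \cite{HH}. Our gain is measured by the von Neumann entropy of the posterior mean, whose range is linear in $n$, in the spirit of the online learning of states \cite{ACHKN}. The passage from a Bayesian protocol to a worst-case one by minimax and a net is used in the same way in \cite{JHL}. Lemma~\ref{lem:reduction} and its combination with the Fisher information are a variant of the van Trees method \cite{GM}. Lemma~\ref{lem:onequbit} is a form of the chain-rule argument of Brand\~ao and Harrow \cite{BH}, who showed that states on graphs of high degree are almost separable on a typical edge.

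\section{Auxiliary lemmas}\label{app:lem}

\begin{lem}\label{lem:metric}
The inequalities \eqref{eq:norms} and \eqref{eq:transport} hold.
\end{lem}
\begin{proof}
Let $\tilde\omega=\omega+\bI/2^k$ and $Z_{ij}=2X_{ij}/(\mu_i+\mu_j)$. Then $X=\frac12(\tilde\omega Z+Z\tilde\omega)$, $\langle X,X'\rangle_\omega=\Tr[ZX']$ and $\|X\|_\omega^2=\Tr[\tilde\omega Z^2]$. From $\mu_i\ge2^{-k}$ we get $\|X\|_\omega\le\|X\|_\rP$ and $\|Z\|_\infty\le\|Z\|_2\le2^{k/2}\|X\|_\rP$. With $U=\operatorname{sign}X$, the Cauchy--Schwarz inequality gives $\|X\|_1=\operatorname{Re}\Tr[U\tilde\omega Z]\le\sqrt2\,\|X\|_\omega$. This proves \eqref{eq:norms}.

Measuring $Z$ and using the variational formula for the classical relative entropy, we have $\lambda\Tr[\omega'Z]\le S(\omega'\|\omega)+\ln\Tr[\omega e^{\lambda Z}]$. Since $\lambda\|Z\|_\infty\le1$ and $e^u\le1+u+u^2$ for $|u|\le1$, the logarithm is at most $\lambda\Tr[\omega Z]+\lambda^2\|X\|_\rP^2$. This proves \eqref{eq:transport}.
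\end{proof}

A \emph{cycle} of length $j\ge2$ consists of distinct edges $\Lambda_1,\ldots,\Lambda_j$ and distinct qubits $x_i\in\Lambda_i\cap\Lambda_{i+1}$, with indices modulo $j$.
\begin{lem}\label{lem:girth}
If $k\ge2$ and $n\ge2k(kD)^{6k}$, there is a family of at least $nD/(2k)$ edges such that each qubit lies in at most $D$ edges and there are no cycles of length at most $6k$. For large $k$, this covers all $D\le2^k$ and $n\ge2^{7k^2}$.
\end{lem}
\begin{proof}
Let the distance between two qubits be the length of the shortest chain of edges that joins them. Starting from the empty family, we add an edge whenever there are $k$ qubits of degree less than $D$ at mutual distances larger than $6k$. This never creates a short cycle. When the process stops, the qubits of degree less than $D$ are covered by fewer than $k$ balls of radius $6k$, each with at most $(kD)^{6k}$ qubits. Hence at least $n/2$ qubits have degree $D$.
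\end{proof}

\begin{lem}\label{lem:onequbit}
Let $\psi$ be a state of $AB_1\ldots B_d$, where $A$ is a qubit. There are measure-and-prepare channels $\cM_t$ from $B_1\ldots B_{t-1}$ to $A$ such that
\begin{equation}
\sum_{t=1}^d\big\|\psi_{AB_t}-\cM_t(\psi_{B_1\ldots B_t})\big\|_1^2\le18\,.
\end{equation}
\end{lem}
\begin{proof}
We measure $B_1,B_2,\ldots$ in sequence. Let $\phi$ be the state conditioned on the first $t-1$ outcomes. We write
\begin{equation}
X^{(t)}=\phi_{AB_t}-\phi_A\otimes\phi_{B_t}=\frac12\sum_{i=1}^3\tau_i\otimes X_i\,,
\end{equation}
where the $\tau_i$ are the Pauli matrices, and we measure $B_t$ in an eigenbasis of the $X_i$ with the largest trace norm. This component is preserved, so after the measurement $X^{(t)}$ has trace norm at least $\|X_i\|_1\ge\|X^{(t)}\|_1/3$. By Pinsker's inequality, the mutual information between $A$ and the outcome is at least $\|X^{(t)}\|_1^2/18$. This mutual information is the expected decrease of $S(\phi_A)$, so $\sum_t\E\|X^{(t)}\|_1^2\le18\ln2$. Let $\cM_t$ perform the first $t-1$ measurements and prepare $\phi_A$. Then $\psi_{AB_t}-\cM_t(\psi_{B_1\ldots B_t})=\E X^{(t)}$, and Jensen's inequality concludes the proof.
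\end{proof}

The last two lemmas refer to the Gibbs states of Section~\ref{sec:Gibbs}. Let $W$ be any unitary. By Duhamel's formula, a partial derivative of order $s$ of $e^H$ is an average of products $e^{u_0H}Q_1e^{u_1H}\cdots Q_se^{u_sH}$, with Pauli operators $Q_i$, $u_i\ge0$ and $\sum_iu_i=1$. By H\"older's inequality, its trace norm is at most $\Tr e^H$. The quotient rule then gives
\begin{equation}\label{eq:derivatives}
\big|\partial_{Q_1}\cdots\partial_{Q_s}\Tr[\rho_\theta W]\big|\le C_s\,,
\end{equation}
with $C_s$ depending only on $s$.

\begin{lem}\label{lem:moments}
The bound \eqref{eq:moments} holds for every local polynomial \eqref{eq:locpoly} whose terms have at least $q$ factors from $\cP_\Lambda$.
\end{lem}
\begin{proof}
Consider a term whose distinct Pauli operators have multiplicities $\nu_1,\nu_2,\ldots$. We integrate by parts in the Gaussian variables of multiplicity one, use \eqref{eq:derivatives}, and bound the other variables by their absolute moments. The expectation of the term is then at most $C\prod_i\sigma^{\max\{2,\nu_i\}}$ in absolute value, with $C$ depending only on $\gamma$.

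By connectedness, the distinct operators can be listed so that the edge of each one meets $\Lambda$ or an earlier edge. There are $m$ choices for an operator in $\cP_\Lambda$ and at most $(a+1)kDm$ choices for any other operator. Each list gives rise to a bounded number of terms. For every $\nu\ge1$ we have
\begin{equation}
m\,\sigma^{\max\{2,\nu\}}\le\epsilon^\nu\,,\qquad Dm\,\sigma^{\max\{2,\nu\}}\le\beta^\nu\,.
\end{equation}
Since $\epsilon\le\beta$, summing over the lists proves \eqref{eq:moments}.
\end{proof}

\begin{lem}\label{lem:response}
For large $k$, every $P\in\cP_\Lambda$ satisfies $\E[\theta_P\langle P\rangle]\ge\sigma^2/2$ and $\E\,\langle P\rangle^2\lesssim\sigma^2$.
\end{lem}
\begin{proof}
Let $\mathcal Q$ be the union of the sets $\cP_{\Lambda'}$ over the edges that meet $\Lambda$, including $\Lambda$ itself, so that $\sigma^2|\mathcal Q|\le k\beta^2$. Let $\E_t$ be the expectation when the variance of the coefficients in $\mathcal Q$ is changed to $t\sigma^2$. For any function $F(\theta)$ with bounded derivatives of all orders, the heat equation gives
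\begin{equation}\label{eq:heat}
\frac{d^s}{dt^s}\E_tF=\left(\frac{\sigma^2}2\right)^s\sum_{Q_1,\ldots,Q_s\in\mathcal Q}\E_t\,\partial_{Q_1}^2\cdots\partial_{Q_s}^2F\,.
\end{equation}
At $t=0$ the Hamiltonian acts trivially on $\Lambda$, and $\partial_P\langle P\rangle=1$. Integration by parts, \eqref{eq:heat} with $s=1$, and \eqref{eq:derivatives} yield
\begin{equation}
\E\left[\theta_P\langle P\rangle\right]=\sigma^2\,\E_1\partial_P\langle P\rangle=\sigma^2\left(1-O(k\beta^2)\right),
\end{equation}
which proves the first claim.

For the second claim we take $F=\langle P\rangle^2$, so that $\E_0F=0$. Let $1\le s<L$. By the quotient rule, each term of a derivative of $F$ contains a derivative of $\Tr[Pe^H]$ as a factor. At $t=0$, Duhamel's formula shows that such a factor vanishes unless the product of $P$ with the differentiated operators is trivial on $\Lambda$. A sequence $(Q_1,\ldots,Q_s)$ therefore contributes to \eqref{eq:heat} at $t=0$ only if $P\prod_{i\in A}Q_i$ is trivial on $\Lambda$ for some $A\subseteq[s]$. Operators from other edges act on at most one qubit of $\Lambda$, and $|P|=l>s$. Hence some $Q_i$ with $i\in A$ belongs to $\cP_\Lambda$, and it is determined by $A$, $i$ and the other operators. At most $s\,2^s|\mathcal Q|^{s-1}$ sequences contribute, so the $s$-th derivative of $\E_tF$ at $t=0$ is $\lesssim\sigma^2$ in absolute value. The $L$-th derivative is $\lesssim\beta^{2L}\le\sigma^2$ in absolute value on the whole of $[0,1]$, by \eqref{eq:derivatives} and \eqref{eq:params}. Taylor's theorem gives $\E_1F\lesssim\sigma^2$.
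\end{proof}

\end{document}
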